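# The Limits of Batch Expansion: Tight Data-Access Bounds for Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-Expansion Training (Dereziński et al., 2018) runs a batch optimizer on a growing prefix of the data and saves a logarithmic factor over a fixed batch. We determine how much any method of this kind can save in regularized linear prediction. For Lipschitz losses, the optimal number of data accesses is $\tilde\Theta((\lambda\epsilon)^{-6/5})$. This lies strictly between $(\lambda\epsilon)^{-4/3}$ for a fixed batch and $(\lambda\epsilon)^{-1}$ for SGD. For smooth losses, the optimum is $\tilde\Theta(\lambda^{-1}\epsilon^{-1}+\lambda^{-6/5}\epsilon^{-4/5})$. Both results follow from a tight trade-off between the passes made while the data is arriving and the passes needed afterwards. The lower bounds allow randomization and unlimited memory and computation. They rest on a direct-sum theorem for matrix-vector queries.

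## 1 Introduction

Stochastic and batch methods pay for training in different ways. With regularization $\lambda$, stochastic gradient descent (SGD) reaches error $\epsilon$ after $O(1/(\lambda\epsilon))$ data accesses [1], but its updates are sequential. A batch method uses the data only through matrix-vector products. These are easy to distribute, but each one touches the whole batch.

Dereziński, Mahajan, Keerthi, Vishwanathan and Weimer [2] observed that data and machines often arrive gradually, and that a batch method can use the waiting time. Their Batch-Expansion Training (BET) optimizes over a prefix of the data and periodically doubles it. If the inner optimizer halves its error in $O(\kappa)$ iterations, BET makes $\tilde O(\kappa/(\lambda\epsilon))$ accesses. They suggest that $\kappa$ is usually a small constant for quasi-Newton methods, in which case BET matches SGD. This leaves two questions. How much of the work can be done before the data has arrived? And can an expanding batch match SGD in the worst case?

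We answer both. For losses and features of unit scale, let $N=1/(\lambda\epsilon)$ be the sample complexity. Let $K=\min\{\beta/\lambda,N\}$ be the effective condition number of a $\beta$-smooth loss, so that $K=N$ without smoothness. Suppose a method makes $q$ passes while only a small constant fraction of the $N$ examples is available, and $D$ passes afterwards. We prove that

$$D^2(q+D)=\Omega(K),$$

which is tight up to logarithms. About $K^{1/3}$ passes suffice from a cold start, and a head start shorter than that gains essentially nothing. Finishing within $O(1)$ passes of the data's arrival takes $\Omega(K)$ passes of preparation.

This trade-off determines the optimal data-access complexity. The table omits logarithmic factors.

| Method | Data accesses | Without smoothness |
|---|---|---|
| BET with accelerated gradient descent [2] | $NK^{1/2}$ | $N^{3/2}$ (after smoothing) |
| Best fixed-batch method | $NK^{1/3}$ | $N^{4/3}$ |
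| **Best expanding-batch method** | $N+N^{4/5}K^{2/5}$ | $N^{6/5}$ |
| SGD [1] | $N$ | $N$ |

Expansion can therefore save a polynomial factor, but it matches SGD only when $K=\tilde O(\sqrt N)$.

## 2 Related Work

Nested samples have been combined with variance reduction [3], Newton's method [4] and accelerated gradient descent [5]. Like [2], these papers prove upper bounds. The finite-sum lower bounds of [6] concern access to individual examples. The full-batch lower bounds of [7] concern a fixed batch and losses that are not those of linear predictors. For quadratics with a Hessian of bounded trace, Liu et al. [8] found the exponent $1/3$ that reappears in our fixed-batch bound.

The closest algorithmic work is by Jin, Karmarkar, Sidford and Wang [9]. By reusing samples across proximal subproblems, they minimize a finite sum with $\tilde O(r)$ stored examples and $\tilde O(\sqrt{K/r})$ full gradients. Our upper bound adapts their method, and our main contribution is the lower bound. It shows that $q$ adaptive passes over a constant fraction of the data are, in the worst case, worth no more than storing $\tilde O(q)$ examples.

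Randomized matrix-vector lower bounds are known for a single linear system. The sharp condition-number bounds of [10, 11] use a dimension at least quadratic in the number of queries. Braverman et al. [12] work in linear dimension by showing that the unqueried part of a Wishart matrix is again Wishart. Wu and Fang [13] treat two-sided queries to a Gaussian matrix in linear dimension. A single system is not enough here, because a long head start can solve it. We need a bound in linear dimension for many systems that share one matrix.

Our proof starts from the hidden-matrix idea of [12]. It also uses a self-normalized martingale estimate in the style of Lai and Wei [14]. Ruling out preprocessing by solving many instances at once is a known strategy in time-space trade-offs; see, for example, [15].

## 3 Training with a Head Start

Examples $z_i=(x_i,y_i)$, with $x_i\in\mathbb R^d$, are drawn independently from an unknown distribution. This is the large-dataset limit used in the appendix of [2]. The objective is

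$$F(w)=\mathbb E\,\ell(\langle w,x\rangle,y)+\frac\lambda2\|w\|^2 .$$

Here $\|x\|\le B$. The known loss $\ell(\cdot,y)$ is convex, $L$-Lipschitz and $\beta$-smooth, where $\beta=\infty$ is allowed. Set

$$N=\frac{L^2B^2}{\lambda\epsilon},\qquad K=\min\Big\{\frac{\beta B^2}{\lambda},\,N\Big\}.$$

We measure $x$ in units of $B$, $w$ in units of $LB/\lambda$, and $F$ in units of $L^2B^2/\lambda$. This preserves $N$ and $K$. From now on, $L=B=\lambda=1$ and $\epsilon=1/N$.

### 3.1 Passes over the data

Let $X_n$ be the matrix with rows $x_1,\dots,x_n$. In a *pass of size $n$*, a method sees $y_1,\dots,y_n$, chooses $w\in\mathbb R^d$ and receives $X_nw$. It then chooses $\alpha\in\mathbb R^n$ and receives $X_n^\top\alpha$. The pass costs $n$ data accesses, and all other computation is free.

A batch gradient, a function value, a Hessian-vector product and an exact line search each take $O(1)$ passes. The model therefore covers both inner optimizers tested in [2], nonlinear conjugate gradient and L-BFGS.

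A method is *fixed-batch* if all its passes have one predetermined size. It is *expanding* if their sizes, which may be chosen adaptively, never decrease. BET is expanding. So is its two-track variant, once the half-size passes are padded to full size.

### 3.2 What early passes can buy

A pass of size $i$ with $\alpha=e_i$ reads the example $z_i$. An expanding method can thus store $r$ examples for about $r^2$ accesses. With these, it can finish in about $\sqrt{K/r}$ full passes. Balancing $r^2$ against $N\sqrt{K/r}$ gives $N^{4/5}K^{2/5}$.

Spending a whole pass on one example looks wasteful, yet it is optimal. In our hard instance, the features define $k$ linear systems with a common matrix, each of which takes about $P$ passes to solve. The labels specify which combination of the solutions is wanted. They are so noisy that this combination stays unknown until $\Omega(N)$ examples have arrived. A method can solve a constant fraction of the systems in advance, using $\Omega(kP)$ passes, or it can wait and then use $\Omega(P)$ passes. The instance has condition number $kP^3$.

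### 3.3 Read-then-solve algorithm

For a batch of size $n$, write

$$\hat f(w)=\frac1n\sum_{i\le n}\ell(\langle w,x_i\rangle,y_i)+\frac12\|w\|^2,\qquad \alpha(w)_i=\ell'(\langle w,x_i\rangle,y_i).$$

Following [9], Algorithm 1 runs an accelerated proximal point method and solves every subproblem by SVRG [16] with the same stored examples. Jin et al. justify this reuse by perturbing the iterate in $\mathbb R^d$. We instead round the $n$ derivatives after a random shift, a device due to Saks and Zhou [17]. This keeps $d$ out of the bounds.

> **Algorithm 1.** Input: $r\in[1,K]$. Set
> $$n=\lceil400N\rceil,\quad \mu=K/r,\quad \gamma=(2\mu)^{-1/2},\quad J=\lceil(2/\gamma)\log(48N)\rceil,$$
> $$\zeta=1/(96NJ),\quad J'=\lceil2\log_2(6JnK/\zeta)\rceil,\quad q=J'\lceil50(r+1)\rceil .$$
>
> 1. If $\beta>N$, replace $\ell(t,y)$ by $\min_s\{\ell(s,y)+\frac N2(s-t)^2\}$.
> 2. Draw $i_1,\dots,i_q$ independently and uniformly from $[n]$, and let $q'$ be the number of distinct values. Read $z_1,\dots,z_{q'}$. Renumber the first $n$ examples so that those read carry the drawn indices.
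> 3. Set $w_0=v_0=0$. For $t=0,\dots,J-1$:
>    - Run $J'$ epochs of SVRG on $\hat f+\frac\mu2\|\cdot-v_t\|^2$, starting from $\mu v_t/(1+\mu)$ and using the indices $i_1,\dots,i_q$. Call the result $\tilde p_t$.
>    - Draw $\phi_t$ uniformly from $[0,1)$ and set $\tilde\alpha_i=\zeta\lfloor\alpha(\tilde p_t)_i/\zeta+\phi_t\rfloor$.
>    - Set $w_{t+1}=(\mu v_t-X_n^\top\tilde\alpha/n)/(1+\mu)$.
>    - Set $v_{t+1}=w_{t+1}+\frac{1-\gamma}{1+\gamma}(w_{t+1}-w_t)$.
> 4. Return $w_J$.

### 3.4 Discussion

**Cost of stored examples.** Algorithm 1 makes $qJ=\tilde O(\sqrt{Kr})=\tilde O(N)$ accesses to its stored examples. Charging for them would change our bounds by at most a logarithmic factor.

**Scope of the model.** A pass returns one vector in $\mathbb R^d$, as one round of a distributed gradient computation does. Forming a full Hessian, or running an epoch of SGD, is not a single pass. Our bounds are worst-case over the dimension, and they do not conflict with the good performance on particular datasets reported in [2].

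## 4 Complexity Analysis

**Assumptions.** We take $N\ge16$ and $K\ge1$. A method is *successful* if, for every dimension, loss and distribution as in Section 3, it returns $w$ with $F(w)-\min F\le1/N$ with probability at least $2/3$. Budgets on passes and accesses must hold on every run. Tildes hide powers of $\log N$.

**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Call a pass large if its size exceeds $cN$. Suppose a successful method makes at most $q$ passes before its first large pass, and at most $D$ passes from that one on. Then*

$$D\ge1\qquad\text{and}\qquad D^2(q+D)\ge cK.$$

*This holds already for Huber losses and, when $\beta=\infty$, for the absolute loss.*

The theorem does not restrict the order of the pass sizes, and the last $D$ passes may be arbitrarily large.

**Proof.** The main tool is the following direct-sum lemma. A *right query* to a matrix $G$ returns $Gz$, and a *left query* returns $G^\top z$. We write $\Pi_S$ for the orthogonal projection onto $S$.

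**Lemma 1.** *For every $\eta\in(0,1)$ there is $c_\eta\in(0,1/8]$ such that the following holds. Let $G\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1/m)$ entries, and let $A=[I_k\ \ 0]\in\mathbb R^{k\times m}$. Suppose a randomized procedure makes at most $c_\eta m$ adaptive left and right queries. With probability at least $1-\eta$, there is a subspace $S\subseteq\mathbb R^k$ with $\dim S\le\eta k$ such that every right query $z$ satisfies*

$$\|\Pi_{S^\perp}Az\|\le\eta\sqrt{m/k}\,\|Gz\| .$$

Appendix A proves the lemma. We also need a standard information bound. Let $\sigma$ be a uniform random sign, and suppose we observe $n'$ signs that, given $\sigma$, are independent with mean $\delta\sigma$. Their mutual information with $\sigma$ is at most $n'\delta^2$. By Pinsker's inequality, the posterior mean $\bar\sigma$ satisfies

$$\mathbb E\,\bar\sigma^2\le2n'\delta^2. \tag{1}$$

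We use the loss $\ell(t,y)=h(t-y)$. Here $h$ is the Huber function with a curvature $K'\in[1,K]$ to be chosen:

$$h(t)=\begin{cases}K't^2/2,&|t|\le1/K',\\ |t|-1/(2K'),&\text{otherwise.}\end{cases}$$

For $y=\pm2$, we have $h(t-y)\ge h(y)-ty/2$, with equality when $|t|\le1$.

*Step 1: one large pass is necessary.* Take $d=1$, $x=1$, $K'=1$ and $\delta=2/\sqrt N$. Let $y=\pm2$ have mean $2\delta\sigma$. Then $F(w)-F(0)\ge w^2/2-\delta\sigma w$, with equality for $|w|\le1$. The minimum is $-2/N$, so an accurate output has the sign of $\sigma$. By (1), the first $cN$ examples reveal that sign with probability at most $1/2+\sqrt{2c}$. This is below $2/3$ for small $c$, so $D\ge1$.

*Step 2: the instance.* We will choose a small universal $\eta$ first and $c$ afterwards. Suppose that $D^2(q+D)<cK$, and set

$$P=\lceil5D/c_\eta\rceil,\quad k=\lceil q/D\rceil+2,\quad m=kP,\quad K'=mP^2,\quad\delta^2=640k/N .$$

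Then $K'\le648D^2(q+D)/c_\eta^3\le K/640$ for small $c$. In particular, $\delta\le1$.

Draw $G$ as in Lemma 1 and, independently, a uniform $\sigma\in\{\pm1\}^k$. Let $\Lambda=\mathrm{diag}(P^{-1/2}I_k,I_{m-k})$. Features lie in $\mathbb R^m$, and each example has one of two equally likely types:

- A *constraint example* has $x=\frac13\Lambda G^\top\omega$ and $y=0$, where $\omega$ is uniform in $\{\pm m^{-1/2}\}^m$.
- A *signal example* has $x=e_j$ for a uniform $j\in[k]$, and $y=\pm2$ with mean $2\delta\sigma_j$.

The features have norm at most 1 whenever $\|G\|\le3$. This fails with probability at most $e^{-m/2}\le e^{-40}$ [18]. In that case we stop the method if it exceeds its budgets.

Write $u=Aw$, $\theta=\delta\sigma/(2k)$ and $b=\|\theta\|$, so that $b^2=160/N$. Then

$$F(w)-F(0)\ \ge\ \tfrac12\,\mathbb E_\omega h\big(\tfrac13\langle\omega,G\Lambda w\rangle\big)+\tfrac12\|w\|^2-\langle\theta,u\rangle, \tag{2}$$

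with equality when $\|u\|_\infty\le1$.

*Step 3: what an accurate output must satisfy.* We first exhibit a good model. Split $G=[G'\ \ G'']$ after column $k$, and consider

$$u=\theta/40,\qquad w=\big(u,\,-P^{-1/2}(G'')^{+}G'u\big).$$

The vector $G\Lambda w$ is the projection of $P^{-1/2}G'u$ onto a $k$-dimensional subspace independent of $G'$. Hence $\mathbb E\|G\Lambda w\|^2=\|u\|^2/P^2$. The mean of the inverse Wishart distribution gives $\mathbb E\|(G'')^+\|_F^2=m(m-k)/(k-1)$, so

$$\mathbb E\|w\|^2=\Big(1+\frac{m-k}{P(k-1)}\Big)\|u\|^2\le3\|u\|^2 .$$

Since $h(t)\le K't^2/2$, the first two terms of (2) sum to at most $P^2\|G\Lambda w\|^2/36+\|w\|^2/2$. This has mean at most $2\|u\|^2$. With probability at least $0.9$, it is therefore at most $20\|u\|^2=b^2/80$. As $\langle\theta,u\rangle=b^2/40$, we then have $\min F\le F(0)-b^2/80$.

Now let $w$ be the method's output. With probability at least $2/3-0.1-e^{-40}>1/2$, it satisfies $F(w)\le F(0)-b^2/160$. We claim that this implies

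$$\langle\theta,u\rangle\ge b^2/160,\qquad\|u\|\le2b,\qquad P\|G\Lambda w\|\le9b. \tag{3}$$

The first two inequalities follow directly from (2). For the third, combine (2) with $\langle\theta,u\rangle-\|u\|^2/2\le b^2/2$. The inequalities of Jensen and Khintchine then give

$$h\Big(\frac{\|G\Lambda w\|}{6\sqrt m}\Big)\le\mathbb E_\omega h\big(\tfrac13\langle\omega,G\Lambda w\rangle\big)\le b^2\le\frac1{4K'} .$$

The argument on the left thus lies in the quadratic part of $h$. So $P^2\|G\Lambda w\|^2/72\le b^2$, which proves (3).

*Step 4: replaying the late passes.* The *description* of an example consists of its type, its label, and its $\omega$ or $j$. Descriptions are independent of $G$. Given them, a pass can be simulated by one right query and one left query to $G$.

Draw the descriptions of the first $\lfloor cN\rfloor$ examples, and run the method until it requests a large pass or halts. Then do the following independently for $i=1,\dots,k$:

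- Draw $\sigma^i$ from the posterior of $\sigma$ given those descriptions, and draw the remaining descriptions given $\sigma^i$.
- Resume the method from its saved state to obtain an output $w^i$.
- Make the right query $\Lambda w^i$.

Each continuation has the distribution of an ordinary run, so it satisfies (3) with probability at least $1/2$. The total number of queries is at most

$$2q+k(2D+1)\le5kD\le c_\eta m .$$

Let $S$ be the subspace from Lemma 1, and set $S=\{0\}$ if the lemma's event fails.

Suppose that this event holds and that continuation $i$ satisfies (3). Since $A\Lambda w^i=P^{-1/2}u^i$, the lemma gives $\|\Pi_{S^\perp}u^i\|\le\eta P\|G\Lambda w^i\|\le9\eta b$. Hence

$$b^2/160\le\langle\theta^i,u^i\rangle\le2b\,\|\Pi_S\theta^i\|+9\eta b^2 .$$

When $9\eta\le1/320$, it follows that $\|\Pi_S\theta^i\|\ge b/640$, or equivalently $\|\Pi_S\sigma^i\|^2\ge k/640^2$. For each $i$ this happens with probability at least $1/2-\eta\ge1/4$. Therefore

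$$\mathbb E\sum_{i=1}^k\|\Pi_S\sigma^i\|^2\ge\frac{k^2}{4\cdot640^2}. \tag{4}$$

*Step 5: no small subspace captures the signals.* Let $\bar\sigma\in\mathbb R^k$ be the posterior mean in Step 4. Each coordinate has at most $cN/(2k)$ early signal examples in expectation. So (1) gives $\mathbb E\|\bar\sigma\|^2\le cN\delta^2=640ck$.

Let $\Delta$ be the $k\times k$ matrix with columns $\sigma^i-\bar\sigma$. The posterior is a product measure. Given the early descriptions, the entries of $\Delta$ are thus independent, centered and bounded by 2. Such a matrix satisfies $\mathbb E\|\Delta\|^2\le C_0k$ for a universal $C_0$ [19, Theorem 4.4.5]. Since $\|\Pi_S\Delta\|_F^2\le\eta k\|\Delta\|^2$, we obtain

$$\mathbb E\sum_{i=1}^k\|\Pi_S\sigma^i\|^2\le2k\,\mathbb E\|\bar\sigma\|^2+2\eta k\,\mathbb E\|\Delta\|^2\le(1280c+2C_0\eta)k^2 .$$

For small enough $\eta$ and $c$, this contradicts (4).

Finally, for the absolute loss, give the constraint examples independent labels uniform in $[-1/K',1/K']$. Then $\mathbb E|t-y|=h(t)+1/(2K')$, so (2) and the rest of the proof are unchanged. ∎

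The matching upper bound is proved in Appendix B.

**Theorem 4.2.** *For every $r\in[1,K]$, Algorithm 1 is successful. It makes passes of sizes $1,2,\dots,q'$, where $q'=O(r\log N)$ and $q'\le n$. It then makes $O(\sqrt{K/r}\,\log^2N)$ passes of size $n=O(N)$.*

Given a head start of $q$ passes, we may take $r$ of order $\min\{q,K\}/\log N$. We may also ignore the head start and take $r=K^{1/3}$. Together with Theorem 4.1, this shows that the optimal number of late passes is

$$D=\tilde\Theta\Big(1+\min\big\{K^{1/3},\sqrt{K/q}\big\}\Big).$$

**Theorem 4.3.** *The optimal data-access complexity is $\tilde\Theta(N+N^{4/5}K^{2/5})$ for expanding methods and $\tilde\Theta(NK^{1/3})$ for fixed-batch methods. The lower bounds lose no logarithmic factors.*

**Proof.** Consider a successful expanding method with cost at most $C$. It must be able to make a large pass, so $C>cN$. Let $j=\lceil\sqrt C\rceil\le2\sqrt C$. If $j>cN$, then $C=\Omega(N^2)$ and we are done.

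Otherwise, modify the method to begin by reading its first $j$ examples. It can then simulate every pass of size at most $j$, and at most $C/j\le\sqrt C$ other passes remain. Because the original method is expanding, every pass after its first large pass is also large. Theorem 4.1 therefore applies with $q\le3\sqrt C$ and $D\le C/(cN)\le\sqrt C$. It gives

$$cK\le\Big(\frac C{cN}\Big)^2\cdot4\sqrt C,$$

so $C=\Omega(N^{4/5}K^{2/5})$. For the upper bound, Algorithm 1 is expanding and costs $\tilde O(r^2+N\sqrt{K/r})$. Take $r=\min\{K,N^{2/5}K^{1/5}\}$.

A successful fixed-batch method makes only large passes, so $q=0$ and $D^3\ge cK$. Conversely, Algorithm 1 can read its examples with passes of size $n$. It then costs $\tilde O(N(r+\sqrt{K/r}))$, and we take $r=K^{1/3}$. ∎

These bounds also limit what a better inner optimizer can contribute to BET. Suppose an optimizer uses $O(1)$ passes per iteration and has rate $\kappa$ on all problems in our class. On a fixed batch of size $O(N)$, it succeeds in $O(\kappa\log N)$ passes (see Appendix B.1). Hence $\kappa=\tilde\Omega(K^{1/3})$. In the worst case, the guarantee $\tilde O(\kappa N)$ of [2] can thus improve on the best fixed-batch method only by logarithms. Algorithm 1 gains a polynomial factor by carrying more than an iterate from the small batches to the large one.

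## 5 Conclusions

We determined, up to logarithms, the value of a head start and the data-access complexity of batch expansion in linear prediction. For Lipschitz losses, expansion lowers the exponent of $1/(\lambda\epsilon)$ from $4/3$ to $6/5$, and no expanding method lowers it further. Our hard instances use the Huber and absolute losses. Whether the logistic loss is equally hard remains open.

## References

[1] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.

[2] M. Dereziński, D. Mahajan, S. S. Keerthi, S. V. N. Vishwanathan, M. Weimer. Batch-Expansion Training: an efficient optimization framework. AISTATS, 2018.

[3] H. Daneshmand, A. Lucchi, T. Hofmann. Starting small: learning with adaptive sample sizes. ICML, 2016.

[4] A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann, A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. NeurIPS, 2016.

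[5] A. Mokhtari, A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. NeurIPS, 2017.

[6] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[7] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

[8] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

[9] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[10] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. COLT, 2026.

[11] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

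[13] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

[14] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

[15] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.

[16] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[17] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. Journal of Computer and System Sciences, 1999.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

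[21] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

## A Proof of Lemma 1

Fix the procedure's randomness. We may assume that it makes exactly $T$ queries, with $1\le T\le c_\eta m$. Write $m_t=m-t$, and note that $m_t-2\ge m/2$ for $t<T$.

We construct a matrix $Z_T$ that inverts $G$ on all right queries. We then show that $AZ_T$ is close to a matrix of low rank.

### A.1 The revealed part of the inverse

We build a filtration $(\mathcal F_t)$ and $\mathcal F_t$-measurable matrices $U_t,V_t\in\mathbb R^{m\times m_t}$ with orthonormal columns, such that:

- $G_t=U_t^\top GV_t$ is independent of $\mathcal F_t$ and has independent $\mathcal N(0,1/m)$ entries;
- $G-U_tG_tV_t^\top$ and the first $t$ answers are $\mathcal F_t$-measurable.

We also maintain $Z_t\in\mathbb R^{m\times m}$ and $L_t,R_t\in\mathbb R^{m\times m_t}$. Initially, $Z_0=0$ and $U_0=V_0=L_0=R_0=I$.

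Suppose query $t+1$ is a right query $z$. Choose a unit vector $v$ whose span contains $V_t^\top z$. Write $G_tv=\chi u$ with $\chi>0$ and $\|u\|=1$, and complete $u$ and $v$ to orthogonal matrices. Then

$$[u\ \ u_\perp]^\top G_t\,[v\ \ v_\perp]=\begin{pmatrix}\chi&g^\top\\0&G_{t+1}\end{pmatrix}.$$

Given $\mathcal F_t$, the matrix $G_tv_\perp$ is independent of $G_tv$. By rotation invariance, $u,\chi,g,G_{t+1}$ are therefore conditionally independent. The vector $u$ is uniform on the sphere, $m\chi^2$ is chi-squared with $m_t$ degrees of freedom, and $g$ and $G_{t+1}$ have independent $\mathcal N(0,1/m)$ entries.

Add $u,\chi,g$ to the filtration, which determines $Gz$. Set $U_{t+1}=U_tu_\perp$, $V_{t+1}=V_tv_\perp$, and

$$Z_{t+1}=Z_t+\frac{(R_tv)(L_tu)^\top}{\chi},\qquad R_{t+1}=R_t\Big(v_\perp-\frac{vg^\top}\chi\Big),\qquad L_{t+1}=L_tu_\perp .$$

A left query is handled by the mirror image of this step, which transposes $G$ and $Z$ and exchanges $(u,U,L)$ with $(v,V,R)$. Thus $u$ is chosen and $G_t^\top u=\chi v$. The update of $Z_t$ is unchanged, while $L_{t+1}=L_t(u_\perp-ug^\top/\chi)$ and $R_{t+1}=R_tv_\perp$.

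Almost surely, for all $t$,

$$G^{-1}=Z_t+R_tG_t^{-1}L_t^\top,\qquad L_t^\top G=G_tV_t^\top. \tag{5}$$

Both identities follow by induction. For the first, block inversion at a right step gives

$$G_t^{-1}=vu^\top/\chi+(v_\perp-vg^\top/\chi)\,G_{t+1}^{-1}u_\perp^\top,$$

and a left step is symmetric. For the second, use $u_\perp^\top G_t=G_{t+1}v_\perp^\top$ at a right step, and $(u_\perp-ug^\top/\chi)^\top G_t=G_{t+1}v_\perp^\top$ at a left step.

Every right query $z$ has $V_T^\top z=0$. So (5) gives $L_T^\top Gz=0$, and hence

$$z=Z_TGz. \tag{6}$$

Write $\mathbb E_t$ for expectation given $\mathcal F_t$. We have $\mathbb E_t\chi^{-2}=m/(m_t-2)$ and $\mathbb E_t\|g\|^2=(m_t-1)/m$. Since $g$ is centered, a right step satisfies

$$\mathbb E_t\,R_{t+1}R_{t+1}^\top=R_t\Big(I-vv^\top+\frac{m_t-1}{m_t-2}vv^\top\Big)R_t^\top\preceq R_tR_t^\top+\frac2m(R_tv)(R_tv)^\top. \tag{7}$$

A left step satisfies $R_{t+1}R_{t+1}^\top\preceq R_tR_t^\top$. The mirrored statements hold for $L_t$.

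### A.2 A log-determinant potential

Split $Z_T=Z^{\mathrm{right}}+Z^{\mathrm{left}}$ according to the type of step that produced each increment.

**Lemma 2.** *Let $A_1\in\mathbb R^{k_1\times m}$ and $A_2\in\mathbb R^{k_2\times m}$ be fixed matrices with orthonormal rows. Let $p\in(0,1)$ and $s\ge T/m$. With probability at least $1-3p$, there is a matrix $M$ with*

$$\operatorname{rank}M\le\frac{4s}p,\qquad\|A_1Z^{\mathrm{right}}A_2^\top-M\|_F^2\le\frac{96\,k_1k_2T}{p^2ms}.$$

**Proof.** At a right step, set $a_t=A_1R_tv$ and $\xi_t=A_2L_tu/\chi$. At a left step, set both to zero. Then $a_t$ is $\mathcal F_t$-measurable, and

$$A_1Z^{\mathrm{right}}A_2^\top=\sum_{t<T}a_t\xi_t^\top .$$

We first control the vectors $a_t$. Let $\tau=s/k_1$ and $\rho=s^2/(k_1T)$, and define

$$H_t=I+\rho\sum_{i<t}a_ia_i^\top,\qquad W_t=H_t+\tau A_1R_tR_t^\top A_1^\top .$$

By (7), $\mathbb E_tW_{t+1}\preceq W_t+(\rho+2\tau/m)a_ta_t^\top$ at either type of step. Also $\tau a_ta_t^\top\preceq W_t$, so $a_t^\top W_t^{-1}a_t\le1/\tau$. Concavity of $\log\det$ now gives

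$$\mathbb E_t\log\det W_{t+1}\le\log\det W_t+\rho/\tau+2/m .$$

Since $H_T\preceq W_T$ and $\log\det W_0\le\tau k_1=s$, we obtain

$$\mathbb E\log\det H_T\le s+T\rho/\tau+2T/m\le4s. \tag{8}$$

Next we control the vectors $\xi_t$. By the mirror image of (7), the process $(1+2/m)^{-t}\|A_2L_t\|_F^2$ is a nonnegative supermartingale starting at $k_2$. Moreover, $(1+2/m)^T\le2$. By the maximal inequality, with probability at least $1-p$,

$$\|A_2L_t\|_F^2\le2k_2/p\quad\text{for all }t\le T. \tag{9}$$

Let $\xi_t'=\xi_t$ if the inequality in (9) holds at time $t$, and let $\xi_t'=0$ otherwise. At a right step, $u$ is uniform and independent of $\chi$. Hence $\mathbb E_t\xi_t'=0$ and

$$\mathbb E_t\|\xi_t'\|^2\le\frac{2k_2}{p\,m_t}\cdot\frac m{m_t-2}\le\frac{8k_2}{pm}=:\nu .$$

Let $Y_t=\sum_{i<t}a_i\xi_i'^\top$. The matrix $H_{t+1}$ is $\mathcal F_t$-measurable and satisfies $H_{t+1}\succeq H_t$. Therefore

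$$\mathbb E_t\operatorname{tr}(Y_{t+1}^\top H_{t+1}^{-1}Y_{t+1})\le\operatorname{tr}(Y_t^\top H_t^{-1}Y_t)+\nu\,a_t^\top H_{t+1}^{-1}a_t .$$

By the matrix determinant lemma,

$$\rho\,a_t^\top H_{t+1}^{-1}a_t=1-\frac{\det H_t}{\det H_{t+1}}\le\log\frac{\det H_{t+1}}{\det H_t}.$$

Summing over $t$ and using (8) gives

$$\mathbb E\operatorname{tr}(Y_T^\top H_T^{-1}Y_T)\le\frac{4s\nu}\rho=\frac{32\,k_1k_2T}{pms}. \tag{10}$$

Let $\Pi$ project onto the eigenvectors of $H_T$ with eigenvalue above 3, and set $M=\Pi Y_T$. Since $H_T\succeq I$,

$$\operatorname{rank}M\le\log\det H_T,\qquad\|Y_T-M\|_F^2\le3\operatorname{tr}(Y_T^\top H_T^{-1}Y_T).$$

On the event (9), $Y_T=A_1Z^{\mathrm{right}}A_2^\top$. Markov's inequality, applied to (8) and (10), completes the proof. ∎

### A.3 Constructing the subspace

Take $p=\eta/6$ and $s=\eta pk/16$. Then $s\ge T/m$ whenever $c_\eta\le\eta^2/96$. Apply Lemma 2 to $Z^{\mathrm{right}}$ with $(A_1,A_2)=(A,I)$. Apply its mirror image to $(Z^{\mathrm{left}})^\top$ with $(A_1,A_2)=(I,A)$.

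In both cases $k_1k_2=km$. So with probability at least $1-\eta$, we can write $AZ_T=M_1+M_2$, where

$$\operatorname{rank}M_1\le\frac{8s}p=\frac{\eta k}2,\qquad\|M_2\|_F^2\le\frac{384\,kT}{p^2s}=O(T/\eta^4).$$

The number of singular values of $M_2$ above $\eta\sqrt{m/k}$ is thus $O(kT/(\eta^6m))$. It is at most $\eta k/2$ if $c_\eta$ is a sufficiently small multiple of $\eta^7$.

Let $S$ be spanned by the corresponding left singular vectors and the range of $M_1$. Then $\dim S\le\eta k$ and $\|\Pi_{S^\perp}AZ_T\|\le\eta\sqrt{m/k}$. Lemma 1 follows from (6). ∎

## B Proof of Theorem 4.2

Reading $z_i$ takes one pass of size $i$. Each outer iteration takes one pass per SVRG epoch and one more to form $w_{t+1}$. Since $J'=O(\log N)$ and $J=O(\sqrt{K/r}\log N)$, the pass counts follow. It remains to prove accuracy.

The renumbering in Step 2 depends only on the drawn indices. The renumbered examples are therefore i.i.d. and independent of those indices.

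### B.1 Reduction to the empirical minimizer

The smoothed loss in Step 1 is convex, 1-Lipschitz and $N$-smooth, and it lies between $\ell-1/(2N)$ and $\ell$. It thus suffices to reach error $1/(2N)$ for a $K$-smooth loss.

We use Theorem 2 of [20]: for $\lambda'$-strongly convex, $L'$-Lipschitz losses, the empirical minimizer has excess risk at most $4L'^2/(\delta'\lambda'n)$ with probability at least $1-\delta'$.

Both the minimizer of $F$ and $\hat w=\arg\min\hat f$ lie in the unit ball, where the regularized losses are 2-Lipschitz. So with probability at least $5/6$,

$$F(\hat w)-\min F\le96/n\le1/(4N).$$

Since $F$ is 3-Lipschitz on the ball of radius 2, it is enough to show that $\|w_J-\hat w\|\le1/(12N)$ with probability at least $5/6$. We condition on the data from now on.

### B.2 The ideal run

Let $\Phi(v)=\min_w\{\hat f(w)+\frac\mu2\|w-v\|^2\}$, and let $p(v)$ be the minimizer. Since $\mu\ge1$, the function $\Phi$ is $\mu$-smooth and $\frac12$-strongly convex. It is minimized at $\hat w$, and $\Phi(0)-\Phi(\hat w)\le1/2$. Moreover,

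$$p(v)=v-\frac{\nabla\Phi(v)}\mu=\frac{\mu v-X_n^\top\alpha(p(v))/n}{1+\mu}.$$

The *ideal run* uses the same shifts $\phi_t$ as Algorithm 1 but replaces $\tilde p_t$ by $p(v_t)$. Rounding changes each derivative by at most $\zeta$. The ideal run is therefore accelerated gradient descent on $\Phi$, with step size $1/\mu$ and gradient errors of norm at most $\zeta$.

For a $\mu$-smooth, $\lambda'$-strongly convex function, with $\gamma=\sqrt{\lambda'/\mu}$, Proposition 4 of [21] bounds this iteration by

$$\sqrt{\Phi(w_J)-\min\Phi}\le(1-\gamma)^{J/2}\sqrt{2(\Phi(w_0)-\min\Phi)}+J\zeta\sqrt{2/\lambda'} .$$

With $\lambda'=1/2$ and our parameters, the right side is at most $1/(24N)$. Strong convexity gives $\|w_J-\hat w\|\le1/(12N)$ in the ideal run.

### B.3 The actual run agrees with the ideal run

The ideal point $v_t$ depends only on the data and $\phi_0,\dots,\phi_{t-1}$. It is thus independent of $i_1,\dots,i_q$ and of $\phi_t$. Consider running SVRG on the subproblem centered at this point.

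Theorem 1 of [16] applies to a $\lambda'$-strongly convex average of convex $\beta'$-smooth functions. With step size $1/(10\beta')$, an epoch of at least $50\beta'/\lambda'$ independent uniform indices, returning a random inner iterate, halves the expected error.

Here $\lambda'=1+\mu\ge2$ and $\beta'/\lambda'=(K+1+\mu)/(1+\mu)\le r+1$. The gradient at the starting point has norm at most 1, so the initial error is at most 1. Consequently,

$$\mathbb E\|\tilde p_t-p(v_t)\|\le2^{-J'/2}.$$

Each coordinate of $\alpha(\cdot)$ is $K$-Lipschitz. Two numbers at distance $a$ are rounded differently with probability at most $a/\zeta$. So the probability that some coordinate is rounded differently at some ideal point is at most

$$JnK\,2^{-J'/2}/\zeta\le1/6 .$$

Outside this event, induction on $t$ shows that the actual and ideal runs have the same iterates $w_t$ and $v_t$. Together with B.1 and B.2, this proves that Algorithm 1 succeeds with probability at least $2/3$. ∎
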